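# The Limits of Prediction Methods Under Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Yadav et al. (2018) showed that a prediction step turns the orbits of alternating gradient descent on a bilinear game into damped oscillations. Their GAN experiments combine prediction with Adam, which their analysis does not cover. We study this combination with exact gradients, a constant learning rate $\alpha$, a fixed stabilizer $\epsilon>0$, and $\beta_2$ sufficiently close to $1$. Let $\beta_1>1/3$ and $\Lambda=(3\beta_1-1)/(1-\beta_1)$. On every nonzero bilinear game, a run that starts far enough away never comes within $(1-o(1))\alpha\sqrt{\Lambda/(1-\beta_2)}$ of a saddle point in the maximum norm. On the scalar game, every such run settles at Euclidean radius $(1+o(1))\alpha\sqrt{8\Lambda/(1-\beta_2)}$. The lower bound is therefore tight within a factor of two. On the scalar game, prediction asymptotically multiplies the radius by $\sqrt{(3\beta_1-1)/(2\beta_1)}$. With a suitable $\Lambda$, both bounds extend to linear predictors of any fixed memory.

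## 1 Introduction

The case for prediction rests on the bilinear saddle-point problem

$$\min_u\max_v\ \mathcal L(u,v)=v^TKu. \tag{1}$$

With small steps, alternating gradient descent circles the solution of (1). Yadav et al. (2018) let one player respond to an extrapolation of the other, and showed that the circles become inward spirals. They then applied the same step to GANs trained by Adam (Kingma & Ba, 2015), with momentum $\beta_1=0.5$ or $0.9$.

This paper asks how much of the damping carries over to Adam. Linearizing at the saddle can show that it is unstable, but cannot show whether the resulting error is negligible. Adam rescales its steps as gradients grow, so the size of the error is a nonlinear question.

We answer it in the limit $\beta_2\to1$, for exact gradients, a constant learning rate and distant starting points. If $\beta_1>1/3$, the saddle points of every nonzero bilinear game are surrounded by a region that the iterates never enter. Its radius has order $\alpha/\sqrt{1-\beta_2}$, with a leading constant independent of $K$ and of the dimension. On the scalar game we find the exact leading term of the long-run error. There, prediction reduces the error by about $29\%$ at $\beta_1=0.5$ and about $3\%$ at $\beta_1=0.9$.

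## 2 The Method

Write $z_k=(u_k,v_k)$. Products, quotients and roots of vectors are taken coordinatewise. Fix $\alpha,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$, together with real predictor coefficients $a_0,\dots,a_r$ and $b_1,\dots,b_r$. Set $m_0=s_0=0$ and $z_j=z_1$ for $j\le1$.

> **Adam with prediction**
>
> $$\hat u_k=u_k+\sum_{j=0}^r a_j(u_{k+1-j}-u_{k-j}),\qquad \hat v_k=v_k+\sum_{j=1}^r b_j(v_{k+1-j}-v_{k-j}),$$
>
> $$g_k=(K^T\hat v_k,\,-K\hat u_k),$$
>
> $$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad s_k=\beta_2s_{k-1}+(1-\beta_2)g_k^2,$$
>
> $$z_{k+1}=z_k-\alpha q_k,\qquad q_k=\frac{m_k/(1-\beta_1^k)}{\sqrt{s_k/(1-\beta_2^k)}+\epsilon}.$$

The scheme is explicit, because the $u$ block can be updated first. Define

$$\eta=1-\beta_2,\qquad \tau=\frac{\beta_1}{1-\beta_1},\qquad \theta=\sum_ja_j+\sum_jb_j-1,\qquad \Lambda=2\tau-\theta .$$

The usual schemes are special cases.

| Scheme | Nonzero coefficients | $\theta$ | $\Lambda>0$ when |
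|---|---|---|---|
| Simultaneous | none | $-1$ | always |
| Alternating | $a_0=1$ | $0$ | $\beta_1>0$ |
| Prediction (Yadav et al.) | $a_0=2$ | $1$ | $\beta_1>1/3$ |
| Prediction on both players | $a_0=2,\ b_1=1$ | $2$ | $\beta_1>1/2$ |

## 3 Background

### 3.1 Prediction and momentum in bilinear games

The prediction step is the extrapolation used in the primal-dual method of Chambolle & Pock (2011). Without adaptive scaling, methods of this kind are linear on (1) and can be analyzed through their eigenvalues. Gidel et al. (2019) identified the harm done by positive momentum, and Zhang & Yu (2020) gave exact convergence conditions for several families of methods. For one-step extrapolation without momentum, Lee et al. (2024, Theorem 6.1) proved that suitable step sizes give linear convergence exactly when $\theta>0$, in our notation. The competition between momentum and look-ahead is familiar from this linear theory.

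### 3.2 Adam in saddle-point problems

Daskalakis et al. (2018) combined Adam with optimism. Mishchenko et al. (2020) reported that setting Adam's momentum to zero was important for an extragradient step to have an effect.

The closest theoretical work is Feng et al. (2026). Their Corollary 4.6 shows that simultaneous Adam is unstable on bilinear games for all parameter choices. It follows from a local analysis at the equilibrium and does not give the size of the long-run error. Our results follow the discrete trajectory for all time, include prediction, and quantify that error.

In minimization, Bock & Weiß (2022) and Fong & Yang (2026) exhibit period-two orbits of Adam. The opposing effects of Adam's two averages appear in the expansions of Cattaneo et al. (2024) and Fernández-Hernández et al. (2026). Those expansions describe gradients that change slowly relative to the averages. On the orbits found here, the gradient changes sign many times within the memory of $s_k$.

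We use three standard tools: the weighted distance from Adam's regret analysis (Kingma & Ba, 2015), a logarithmic bound on normalized gradients (see Défossez et al., 2022), and averaging by a near-identity change of variables (Sanders et al., 2007).

## 4 Interpretations of the Lower Bound

The first two subsections are heuristic. The third states the results.

### 4.1 An intuitive viewpoint

Momentum makes each player respond to where its opponent was about $\tau$ steps earlier. Relative to plain alternation, the predictor recovers $\theta$ steps in total. The remaining delay is $\Lambda=2\tau-\theta$, and a positive delay pushes the orbit outward.

Adam's denominators can remove energy, but only at a relative rate of order $\eta$ per step. At radius $R$, the delay adds energy at a relative rate of order $\Lambda\alpha^2/R^2$. The outward push therefore wins when $R^2$ is much smaller than $\Lambda\alpha^2/\eta$.

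### 4.2 A more mathematical perspective

Take $\mathcal L=uv$ and $\alpha=1$, and let $D_1,D_2$ be the two denominators. Without delay, a continuous model is

$$\dot u=-\frac v{D_1},\qquad \dot v=\frac u{D_2},\qquad \dot D_1=\frac\eta2\Big(\frac{v^2}{D_1}-D_1\Big),\qquad \dot D_2=\frac\eta2\Big(\frac{u^2}{D_2}-D_2\Big).$$

The derivative of $uv$ is $u^2/D_2-v^2/D_1$. When the rotation is fast compared with $\eta$, this gives $D_1-D_2\approx-\eta uv/2$. After the delay is restored, $N=u^2+v^2$ satisfies

$$\dot N\approx\frac{\Lambda N+2uv(D_1-D_2)}{D_1D_2}\approx\frac{\Lambda N-\eta u^2v^2}{D_1D_2}.$$

As in a van der Pol oscillator, small orbits grow and large ones shrink. The mean of $u^2v^2$ on a circle is $N^2/8$, so the effects balance at $N=8\Lambda/\eta$.

### 4.3 A rigorous perspective

Let $\mathcal Z^\star=\{(u,v):Ku=0,\ K^Tv=0\}$ be the set of saddle points, and let $\ell=\log(1/\eta)$. A run is *distant* if

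$$\operatorname{dist}_\infty(z_1,\mathcal Z^\star)\ge\alpha\,\ell^3/\eta .$$

Some condition on $z_1$ is necessary, since a run started at a saddle stays there.

In both theorems, $K,\alpha,\epsilon,\beta_1$ and the predictor are fixed. The required smallness of $\eta$ may depend on them and on $\delta$, but not on $z_1$.

**Theorem 1.** *Let $K\ne0$ be any real matrix, and let $\Lambda>0$ and $\delta\in(0,1)$. For all sufficiently small $\eta$, every distant run satisfies*

$$\operatorname{dist}_\infty(z_k,\mathcal Z^\star)\ \ge\ (1-\delta)\,\alpha\sqrt{\frac{\Lambda}{1-\beta_2}}\qquad\text{for every }k\ge1 .$$

**Theorem 2.** *Let $u,v$ and $K\ne0$ be scalars.*

*(a) If $\Lambda>0$, there is a constant $C$, independent of $\eta$ and $z_1$, such that for all sufficiently small $\eta$ every distant run satisfies*

$$\limsup_{k\to\infty}\ \left|\ \|z_k\|_2-\alpha\sqrt{\frac{8\Lambda}{1-\beta_2}}\ \right|\ \le\ \alpha\,\ell^{C}.$$

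*Moreover, $\liminf_k\|z_k\|_\infty=(2+o(1))\,\alpha\sqrt{\Lambda/\eta}$ as $\eta\to0$.*

*(b) If $\Lambda\le0$ and $\delta>0$, then for all sufficiently small $\eta$ every run satisfies $\liminf_k\|z_k\|_2\le\delta\alpha/\sqrt\eta$.*

Part (a) shows that the constant in Theorem 1 cannot be improved by more than a factor of two. Part (b) shows that $\Lambda>0$ is necessary for a general lower bound of this order. For the original prediction step, the threshold is thus exactly $\beta_1=1/3$. The proofs are in the Appendix.

## 5 Examples

On the scalar game with $\beta_1>1/3$, Theorem 2 gives

$$\frac{\text{radius with prediction}}{\text{radius with plain alternation}}\ \longrightarrow\ \sqrt{\frac{3\beta_1-1}{2\beta_1}}\qquad\text{as }\beta_2\to1 .$$

The table evaluates the leading term $\alpha\sqrt{8\Lambda/\eta}$ at Adam's default $\beta_2=0.999$, for the momenta used by Yadav et al.

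| $\beta_1$ | Simultaneous | Alternating | Prediction |
|---|---|---|---|
| $0.5$ | $155\alpha$ | $126\alpha$ | $89\alpha$ |
| $0.9$ | $390\alpha$ | $379\alpha$ | $369\alpha$ |

These entries are values of the asymptotic formula, not measurements. The proofs do not give a numerical error bound at $\beta_2=0.999$.

For an invertible diagonal $K$, the algorithm splits into scalar games. If $\Lambda>0$ and every coordinate pair starts at a distant point, all pairs settle at the same radius to leading order, whatever the diagonal entries are.

## 6 Conclusion

The damping that Yadav et al. found for plain gradient steps does not extend to Adam with $\beta_1>1/3$ and $\beta_2$ near $1$. From distant starting points, an error of at least order $\alpha/\sqrt{1-\beta_2}$ remains on every nonzero bilinear game. On the scalar game, prediction changes only its constant.

These results concern last iterates, exact gradients and constant learning rates. They do not conflict with the theorem of Yadav et al. on averaged SGD iterates. We have not determined the long-run radius for general non-diagonal $K$.

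# Appendix

## A Detailed Derivation of the Energy Identity

Dividing $z$ and $\epsilon$ by $\alpha$, we may assume $\alpha=1$. Throughout, $\eta$ is sufficiently small. Constants $c,C>0$ and implied constants may depend on the fixed data, but not on $\eta$, $k$ or $z_1$. The symbol $\tilde O$ also hides a fixed power of $\ell$, and $o(1)$ refers to $\eta\to0$.

Write $\Delta f_k=f_{k+1}-f_k$, and set

$$\mu=\sqrt{\beta_2},\qquad n=\lceil1/\eta\rceil,\qquad T=\lceil\ell^2/\eta\rceil .$$

Then $\mu^T$ is smaller than any fixed power of $\eta$. With $b_0=0$, define

$$J=\begin{pmatrix}0&K^T\\-K&0\end{pmatrix},\qquad x_k=Jz_k,\qquad \Pi_j=\operatorname{diag}(a_jI,\,b_jI).$$

The matrix $J$ is skew-symmetric, and $\mathcal Z^\star=\ker J$. Taking $q_j=0$ for $j\le0$, we have

$$x_{k+1}=x_k-Jq_k,\qquad g_k=x_k-J\sum_{j=0}^r\Pi_jq_{k-j}.$$

Let

$$D_k=(1-\beta_1^k)\Big(\sqrt{s_k/(1-\beta_2^k)}+\epsilon\Big),\qquad S_k=\sqrt{s_k+\epsilon^2}.$$

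Then $q_k=m_k/D_k$, and

$$S_k^2=\beta_2S_{k-1}^2+\eta(g_k^2+\epsilon^2),\qquad S_k\ge\mu S_{k-1},\qquad D_k\ge(1-\beta_1)S_k. \tag{2}$$

For $k\ge T$ we also have

$$D_k=(\sqrt{s_k}+\epsilon)(1+O(\beta_2^k)). \tag{3}$$

Errors will be measured by

$$\omega_k=1+\|g_k/S_k\|^2+\|m_{k-1}-x_k\|^2+\sum_{j=0}^r\|q_{k-j}\|^2 .$$

Any two of $x_k,x_{k+1},g_k,m_k,m_{k-1}$ differ by $O(\sqrt{\omega_k})$. Call $k$ *late* if $k\ge T$ and $\beta_1^{k-1}\|x_1\|\le1$.

**Lemma 1.** *There is a constant $\gamma<1$ such that, for late $k$,*

$$\omega_k\le C+C\sum_{j=0}^{k-1}\gamma^j\|g_{k-j}/S_{k-j}\|^2,\qquad \omega_k\le\frac C\eta,\qquad \sum_{j=k}^{k+n}\omega_j\le\frac{C\ell}\eta . \tag{4}$$

*The same bounds hold for $\|q_k\|^2$ in place of $\omega_k$, for every $k\ge1$. In particular, $z$ moves by $O(\eta^{-1/2})$ in one step and by $O(\ell^{5/2}/\eta)$ in any $3T$ steps.*

*Proof.* We have the recursions

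$$\frac{|m_k|}{S_k}\le\frac{\beta_1}\mu\frac{|m_{k-1}|}{S_{k-1}}+\frac{|g_k|}{S_k},\qquad m_k-x_{k+1}=\beta_1(m_{k-1}-x_k)+O\Big(\sum_{j=0}^r\|q_{k-j}\|\Big).$$

Both contraction factors are at most $(1+\beta_1)/2$. Unrolling them and applying Cauchy–Schwarz gives the first bound. Lateness is needed only for the initial term $m_0-x_1=-x_1$ of the second recursion. The second bound follows from $g_k^2\le S_k^2/\eta$.

For $k\le j\le k+n$, it follows that $|g_j|\le|g_k|+C\eta^{-3/2}$. Since $S_k\ge\epsilon$, we get $S_{k+n}\le C\eta^{-3/2}S_k$. By (2),

$$\eta\,\frac{g_j^2}{S_j^2}\le1-\frac{\beta_2S_{j-1}^2}{S_j^2}\le\log\frac{S_j^2}{\beta_2S_{j-1}^2}.$$

Telescoping gives $\sum_{j=k+1}^{k+n}\|g_j/S_j\|^2\le C\ell/\eta$. Summing the first bound now proves the third, because earlier gradients contribute $O(1/\eta)$. The displacement bound follows by Cauchy–Schwarz. ∎

**Lemma 2.** *For late $k$, each coordinate of $S_k-\mu S_{k-1}$ lies between $\eta/2$ and $\eta$ times the corresponding coordinate of*

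$$\frac{g_k^2+\epsilon^2}{S_k}=(1+O(\beta_2^k))\,q_km_k+O(\omega_k). \tag{5}$$

*If $k-n$ is late, then every coordinate $i$ satisfies*

$$\eta\sum_{j=k-n}^kx_{i,j}^2\le CS_{i,k}^2+C\ell . \tag{6}$$

*Proof.* By (2),

$$S_k-\mu S_{k-1}=\frac{\eta(g_k^2+\epsilon^2)}{S_k+\mu S_{k-1}},$$

and the denominator lies between $S_k$ and $2S_k$.

Next, $(g_k^2-m_k^2+\epsilon^2)/S_k=O(\omega_k)$. Also $m_k^2/S_k=q_km_k\,D_k/S_k$, where $D_k/S_k=1+O(\beta_2^k)+O(1/S_k)$ by (3). Since $q_km_k/S_k=O(q_k^2)$, this proves (5).

Finally, $S_{i,k}^2\ge c\eta\sum_{j=k-n}^kg_{i,j}^2$ and $x_{i,j}^2\le2g_{i,j}^2+C\omega_j$. Together with (4), these give (6). ∎

**Lemma 3.** *Let $P_k=\langle q_k,m_k\rangle\ge0$. There are numbers $Y_k$ such that*

$$\tfrac12\langle D_k,\,z_{k+1}^2-z_k^2\rangle=\tfrac\Lambda2P_k+\Delta Y_k+O(\omega_k), \tag{7}$$

$$|Y_k|\le C\langle|z_k|,|m_k|\rangle+C\|z_k\|\sqrt{\omega_k}. \tag{8}$$

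*Proof.* The left side of (7) equals $-\langle z_k,m_k\rangle+P_k/2$. Using $g_k=m_k+\tau(m_k-m_{k-1})$ and $z_k=z_{k+1}+q_k$, we can write it as

$$-\langle z_k,g_k\rangle+(\tau+\tfrac12)P_k+\tau\,\Delta\langle z_k,m_{k-1}\rangle . \tag{9}$$

Skew-symmetry gives $\langle z_k,g_k\rangle=\sum_j\langle x_k,\Pi_jq_{k-j}\rangle$. Set

$$F_k=\sum_{j=1}^r\sum_{i=1}^j\langle x_k,\Pi_jq_{k-i}\rangle,\qquad a=\sum_ja_j,\qquad b=\sum_jb_j.$$

Then $\Delta F_k=\sum_j\langle x_k,\Pi_j(q_k-q_{k-j})\rangle+O(\omega_k)$. With superscripts denoting the two blocks,

$$\langle z_k,g_k\rangle=a\langle x_k^u,q_k^u\rangle+b\langle x_k^v,q_k^v\rangle-\Delta F_k+O(\omega_k).$$

Direct expansion also gives

$$\Delta\mathcal L(z_k)=-\langle x_k^u,q_k^u\rangle+\langle x_k^v,q_k^v\rangle+O(\omega_k). \tag{10}$$

Since $a+b=1+\theta$ and $\langle x_k,q_k\rangle=P_k+O(\omega_k)$, we obtain

$$\langle z_k,g_k\rangle=\tfrac{1+\theta}2P_k-\tfrac{a-b}2\Delta\mathcal L(z_k)-\Delta F_k+O(\omega_k).$$

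Substitution in (9) proves (7) with

$$Y_k=\tau\langle z_k,m_{k-1}\rangle+F_k+\tfrac{a-b}2\mathcal L(z_k).$$

To get (8), write $\mathcal L(z_k)=\langle u_k,x_k^u\rangle$. Replace $m_{k-1}$ and $x_k$ by $m_k+O(\sqrt{\omega_k})$ in the first and last terms, and use $|F_k|\le C\|z_k\|\sqrt{\omega_k}$. ∎

## B Proof of Theorem 1

The gradients that build up Adam's denominators also supply energy through (7), and both quantities are forgotten at essentially the same rate. We compare them at the first entrance into the forbidden region.

Let $\rho=(1-\delta)\sqrt{\Lambda/\eta}$. Suppose that $t+1$ is the first index with $\operatorname{dist}_\infty(z_{t+1},\mathcal Z^\star)<\rho$. Translating a run by an element of $\ker J$ gives another run, so we may assume $\|z_{t+1}\|_\infty<\rho$.

The run is distant, so Lemma 1 gives $t\ge2T+2$. It also gives

$$\|z_{t+1-j}\|\le C\eta^{-1/2}(1+j)\qquad(0\le j\le t). \tag{11}$$

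In particular $\|x_1\|\le Ct^2$. Hence every $k\ge t/2$ is late, including every $k\ge t-T-1$.

Define

$$Z_k=\tfrac12\langle D_k,z_k^2\rangle,\qquad E_k=\tfrac12\langle D_{k-1},z_k^2\rangle-Y_k,\qquad \lambda=1-\tfrac\eta2-\eta^{4/3}.$$

For $k\ge t-T$, (3) gives $D_k\ge(1-\eta/2-O(\eta^2))D_{k-1}$. Thus $\lambda D_{k-1}\le(1-\eta^{4/3}/2)D_k$, and (7) yields

$$E_{k+1}-\lambda E_k\ge\tfrac12\eta^{4/3}Z_k-\eta|Y_k|+\tfrac\Lambda2P_k-C\omega_k .$$

By (8), Cauchy–Schwarz and $D_k\ge(1-\beta_1)\epsilon$,

$$\eta|Y_k|\le C\eta\sqrt{Z_k}\,\big(\sqrt{P_k}+\sqrt{\omega_k}\big)\le\tfrac12\eta^{4/3}Z_k+C\eta^{2/3}(P_k+\omega_k).$$

Therefore

$$E_{k+1}\ge\lambda E_k+\big(\tfrac\Lambda2-o(1)\big)P_k-C\omega_k . \tag{12}$$

We iterate (12) over $t-T\le k\le t$. By (11), the quantities $|E_{t-T}|$ and $\|S_{t-T-1}\|$ are bounded by a fixed power of $1/\eta$. They become $o(1)$ after multiplication by $\lambda^T$ or $\mu^T$. Since $\eta^{4/3}T\to0$, we have $\lambda^j=(1-o(1))\mu^j$ uniformly for $j\le T$. Using (4) for the errors, we obtain

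$$E_{t+1}\ge\big(\tfrac\Lambda2-o(1)\big)\sum_{k=t-T}^t\mu^{t-k}P_k-\tilde O(1/\eta).$$

Summing the upper bound of Lemma 2 with the same weights gives

$$\|S_t\|_1\le(1+o(1))\,\eta\sum_{k=t-T}^t\mu^{t-k}P_k+\tilde O(1).$$

Consequently,

$$E_{t+1}\ge(1-o(1))\frac{\Lambda}{2\eta}\|S_t\|_1-\tilde O(1/\eta). \tag{13}$$

On the other hand, $z_{t+1}$, $m_{t+1}$ and $\sqrt{\omega_{t+1}}$ are all $O(\eta^{-1/2})$. Thus $Y_{t+1}=O(1/\eta)$, and

$$E_{t+1}\le\tfrac12\rho^2\|D_t\|_1+O(1/\eta)\le(1+o(1))(1-\delta)^2\frac\Lambda{2\eta}\|S_t\|_1+O(1/\eta).$$

Comparison with (13) forces $\|S_t\|_1=\tilde O(1)$. By (6), $\eta\sum_{j=t-n}^t\|x_j\|^2=\tilde O(1)$.

However, each of these $z_j$ is at distance at least $\rho$ from $\ker J$. Hence $\|x_j\|\ge c\rho$, and the same sum is at least $c/\eta$. This is a contradiction for small $\eta$. ∎

## C Proof of Theorem 2

Divide the gradients and $\epsilon$ by $|K|$, and change the sign of $v$ if necessary. We may then assume $K=1$, so that $x_k=(v_k,-u_k)$. Subscripts $1,2$ denote coordinates.

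In Lemmas 4–6, $\Lambda$ may have either sign. We fix a constant $c_\ast>0$ and consider any run such that

$$\|z_k\|\ge c_\ast\eta^{-1/2}\quad\text{for all large }k. \tag{14}$$

Here "large" may depend on the run and on $\eta$. Implied constants may depend on $c_\ast$, but remain independent of the run and of $\eta$.

Along a fixed run, $z_k,m_k,D_k$ grow at most linearly in $k$. For large $k$, the bias-correction errors in (5) and (7) can therefore be absorbed into $O(\omega_k)$. From now on we write $D_k=\sqrt{s_k}+\epsilon$. Identity (7) remains valid, and

$$S_k\le D_k\le\sqrt2S_k,\qquad D_kq_k=x_k+O(\sqrt{\omega_k}),\qquad \frac{g_k^2+\epsilon^2}{S_k}=x_kq_k+O(\omega_k). \tag{15}$$

Set $d_k=\min_iD_{i,k}$ and $B=\ell\,\eta^{-1/2}$. Note that $d_k\ge\mu d_{k-1}$.

We first compare the two denominators, then bound the orbit, and finally compute its radius.

**Lemma 4.** *For all large $t$, we have $1/d_t=\tilde O(\eta^{1/2})$. If in addition $d_t\le B$, then $\|D_t\|=\tilde O(\eta^{-1/2})$.*

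*Proof.* Only the case $d_t\le B$ needs proof. The argument is symmetric in the coordinates, so assume $D_{2,t}=d_t$.

We start with a pointwise bound. The value $x_{i,k+1}^2$ is at most the minimum of $x_{i,j}^2$ on $[k-n,k]$ plus $\sum_{j=k-n}^k|\Delta x_{i,j}^2|$. By Cauchy–Schwarz, (4), (6) and $S_{i,k}\ge\epsilon$,

$$x_{i,k+1}^2=\tilde O\big(S_{i,k}^2+S_{i,k}/\eta\big). \tag{16}$$

In particular, $u_{t+1}=\tilde O(1/\eta)$.

Suppose that $|v_t|\ge\ell^3/\eta$. Lemma 1 then gives $g_{1,j}=(1+o(1))v_t$ on $[t-2T,t]$. Older gradients contribute $o(v_t^2)$ to $s_{1,k}$ for $k\in[t-n,t]$, by their geometric weights and the one-step bound. Thus $D_{1,k}=(1+o(1))|v_t|$ and $q_{1,k}=\operatorname{sign}(v_t)+o(1)$ on that interval.

It follows that $u$ moves monotonically at speed at least $1/2$ for $n$ steps. Then $\eta\sum_{j=t-n}^tu_j^2\ge c/\eta^2$, which contradicts (6) and $S_{2,t}\le B$.

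Hence $z_t=\tilde O(1/\eta)$. Lemma 1 and the same treatment of older gradients give $S_k=\tilde O(1/\eta)$ on $[t-T-1,t]$. On this interval, (16) and $\mu^{t-k}S_k\le S_t$ imply

$$\mu^{t-k}\eta\,|u_{k+1}v_{k+1}|=\tilde O\big(\sqrt{S_{1,t}S_{2,t}}\big). \tag{17}$$

By Lemma 2, (10) and (15),

$$S_{1,k}-\mu S_{1,k-1}\le2(S_{2,k}-\mu S_{2,k-1})-\eta\,\Delta(u_kv_k)+C\eta\omega_k .$$

Multiply by $\mu^{t-k}$ and sum over $[t-T,t]$. Summation by parts, (17) and $(1-\mu)T=\tilde O(1)$ give

$$S_{1,t}\le2S_{2,t}+\tilde O\big(\sqrt{S_{1,t}S_{2,t}}\big)+\tilde O(1).$$

Since $S_{2,t}\ge\epsilon$, we conclude that $S_{1,t}=\tilde O(S_{2,t})$. This proves the upper bound. By (6) and (14), $\max_iS_{i,t}\ge c\eta^{-1/2}$, so the lower bound follows too. ∎

**Lemma 5.** *For all large $k$, both $\|z_k\|$ and $\|D_k\|$ are $\tilde O(\eta^{-1/2})$.*

*Proof.* Define

$$\psi(D)=\frac12\int_\epsilon^D\Big(1-\frac\epsilon y\Big)^2dy,\qquad V_k=\sum_i\Big(\frac{x_{i,k}^2}{2D_{i,k-1}}+\psi(D_{i,k-1})\Big),\qquad h_k=\frac{g_k^2-s_k}{D_k^2}.$$

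The denominators are large by Lemma 4, so $V_k\ge c(\|x_k\|+\|D_{k-1}\|)$. It suffices to bound $V_k$.

*Step 1: an energy inequality.* We have $s_k-s_{k-1}=(\eta/\beta_2)(g_k^2-s_k)$. Therefore

$$D_{i,k}-D_{i,k-1}=\kappa_{i,k}\,\eta D_{i,k}h_{i,k},\qquad \kappa_{i,k}=\frac{D_{i,k}}{\beta_2(\sqrt{s_{i,k}}+\sqrt{s_{i,k-1}})}\in[\tfrac13,2]. \tag{18}$$

By (15) and $\langle q_k,\Delta x_k\rangle=-\langle q_k,Jq_k\rangle=0$,

$$\sum_i\frac{x_{i,k+1}^2-x_{i,k}^2}{2D_{i,k}}=O(\omega_k/d_k).$$

The function $D\mapsto x^2/(2D)+\psi(D)$ is convex on $[\epsilon,\infty)$. Its increment is therefore at most the increment of $D$ times its derivative at the new value. Thus

$$\Delta V_k\le C\frac{\omega_k}{d_k}-\frac\eta2\sum_i\kappa_{i,k}D_{i,k}h_{i,k}\,\frac{x_{i,k}^2-s_{i,k}}{D_{i,k}^2}.$$

Suppress the indices in one summand. Replacing $x^2$ by $g^2$ costs at most

$$C\eta|h|\Big(\frac{|g|}D\sqrt\omega+\frac\omega D\Big)\le\frac\eta{24}Dh^2+C\frac\omega D,$$

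because $g^2/D^2\le1/\eta$ and $|h|\le1/\eta$. Hence

$$\Delta V_k\le C\frac{\omega_k}{d_k}-\frac\eta8d_k\|h_k\|^2 . \tag{19}$$

*Step 2: strict decrease while $d_k>B$.* Fix a smooth, compactly supported $\Phi:\mathbb R^2\to\mathbb R$ that equals $\xi\mapsto\langle J\sigma,\xi\rangle$ near each of the four points $\sigma\in\{\pm1\}^2$. Put $\xi_k=x_k/D_{k-1}$. We claim that if $d_k>B$, then

$$\Delta\Phi(\xi_k)\le-\frac1{2d_k}+C\|h_k\|\Big(\frac1{d_k}+\eta\Big). \tag{20}$$

First move from $\xi_k$ to $\xi'=x_k/D_k$. By (18), this multiplies coordinate $i$ by $1-\kappa_{i,k}\eta h_{i,k}$. Both $\Phi$ and $\xi_i\partial_i\Phi$ are bounded, so $\Phi$ changes by $O(\eta\|h_k\|)$.

Next move from $\xi'$ to $\xi_{k+1}=\xi'-(Jq_k)/D_k$. Since $\sqrt{\omega_k}/d_k\le C/\ell$, the vectors $\xi'$, $\xi_{k+1}$ and $q_k$ all equal $g_k/D_k+o(1)$. Moreover, $(g_k/D_k)^2=1+h_k+o(1)$. There are two cases.

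- If $\|h_k\|$ is below a small fixed constant, these vectors are near one point $\sigma$. The change in $\Phi$ is then $-\sum_i(J\sigma)_i(Jq_k)_i/D_{i,k}\le-1/(2d_k)$.
- Otherwise $1+\|q_k\|\le C\|h_k\|$. The change is at most $C\|q_k\|/d_k\le-1/(2d_k)+C\|h_k\|/d_k$.

This proves (20).

Now suppose $d_k>B$ on $[k_0,k_1]$. We have $\|g_k/S_k\|^2\le C(1+\|h_k\|)$ and $d_k\ge\mu^jd_{k-j}$. The first bound in (4) therefore gives

$$\sum_{k=k_0}^{k_1}\frac{\omega_k}{d_k}\le C\sum_{k=k_0}^{k_1}\frac{1+\|h_k\|}{d_k}+\frac C{\eta B},$$

where the last term accounts for gradients before $k_0$.

Add (19) to $A$ times (20) and sum, with $A$ a sufficiently large constant. Since $\Phi$ is bounded,

$$V_{k_1+1}-V_{k_0}\le C\eta^{-1/2}+\sum_{k=k_0}^{k_1}\Big[-\frac2{d_k}+C\|h_k\|\Big(\frac1{d_k}+\eta\Big)-\frac\eta8d_k\|h_k\|^2\Big].$$

By Young's inequality, the last two terms in the bracket total at most $C/(\eta d_k^3)+C\eta/d_k=o(1/d_k)$. Hence

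$$V_{k_1+1}\le V_{k_0}+C\eta^{-1/2}-\sum_{k=k_0}^{k_1}\frac1{d_k}. \tag{21}$$

*Step 3: conclusion.* Since $V_k\ge0$ and $d_k$ grows at most linearly, (21) shows that $d_t\le B$ for infinitely many $t$.

At any such large $t$, Lemma 4 gives $D_t=\tilde O(\eta^{-1/2})$. The same bound holds on $[t-n-1,t]$, because $D_k\le\mu^{k-t}D_t$. By (6), some $j\in[t-n,t]$ has $x_j=\tilde O(\eta^{-1/2})$. The lower bound in Lemma 4 then gives $V_j=\tilde O(\eta^{-1/2})$.

Summing (19) from $j$ to $t$ and using (4) yields $V_{t+1}=\tilde O(\eta^{-1/2})$. Inequality (21) preserves this bound until the next such time. ∎

**Lemma 6.** *For all large $k$, we have $\|z_k\|_2^2=8\Lambda/\eta+\tilde O(\eta^{-1/2})$.*

*Proof.* By (14) and Lemmas 4 and 5, each of $\|z_k\|,D_{1,k},D_{2,k}$ lies between $\ell^{-C}\eta^{-1/2}$ and $\ell^C\eta^{-1/2}$. Thus $g_k/S_k=\tilde O(1)$, and (4) gives $\omega_k=\tilde O(1)$ for large $k$. The recursion for $s_k$ now yields

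$$D_{i,k}-D_{i,k-1}=\frac\eta2\big(x_{i,k}q_{i,k}-D_{i,k}\big)+\tilde O(\eta)=\tilde O(\eta^{1/2}). \tag{22}$$

Put $W_k=D_{1,k-1}-D_{2,k-1}+\frac\eta2u_kv_k$. By (10) and (22),

$$W_{k+1}=(1-\eta/2)W_k+\tilde O(\eta).$$

For large $k$ we therefore have $W_k=\tilde O(1)$ and $\Delta W_k=\tilde O(\eta)$. Also

$$D_{1,k}-D_{2,k}=W_k-\tfrac\eta2u_kv_k+\tilde O(\eta^{1/2})=\tilde O(1). \tag{23}$$

Let $\bar D_k=(D_{1,k}+D_{2,k})/2$, $\zeta_k=u_k+\mathrm iv_k$ and $N_k=|\zeta_k|^2$. By (15) and (23),

$$\Delta\zeta_k=\mathrm i\,\zeta_k/\bar D_k+\tilde O(\eta^{1/2}),\qquad P_k=N_k/\bar D_k+\tilde O(1). \tag{24}$$

Expanding the second and fourth powers gives

$$\Delta(u_k^2-v_k^2)=-\frac{4u_kv_k}{\bar D_k}+\tilde O(1),\qquad \Delta\operatorname{Im}\zeta_k^4=\frac{4(N_k^2-8u_k^2v_k^2)}{\bar D_k}+\tilde O(1/\eta). \tag{25}$$

Twice the energy identity (7) reads

$$\bar D_k\,\Delta N_k+\tfrac12(D_{1,k}-D_{2,k})\,\Delta(u_k^2-v_k^2)=\Lambda N_k/\bar D_k+2\Delta Y_k+\tilde O(1).$$

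By (23), (25) and $\Delta W_k=\tilde O(\eta)$, the second term on the left equals

$$\tfrac12\Delta\big[W_k(u_k^2-v_k^2)\big]+\eta u_k^2v_k^2/\bar D_k+\tilde O(1).$$

Use the second relation in (25) to eliminate $u_k^2v_k^2$. This gives

$$\bar D_k\,\Delta N_k=\frac{N_k}{\bar D_k}\Big(\Lambda-\frac{\eta N_k}8\Big)+\Delta\Gamma_k+\tilde O(1), \tag{26}$$

where

$$\Gamma_k=2Y_k-\tfrac12W_k(u_k^2-v_k^2)+\tfrac\eta{32}\operatorname{Im}\zeta_k^4=\tilde O(1/\eta).$$

By (22), $(\Delta\Gamma_k)/\bar D_k=\Delta(\Gamma_k/\bar D_{k-1})+\tilde O(\eta^{1/2})$. Define

$$e_k=N_k-\frac{8\Lambda}\eta-\frac{\Gamma_k}{\bar D_{k-1}}.$$

The last term is $\tilde O(\eta^{-1/2})$. Dividing (26) by $\bar D_k$, we obtain

$$e_{k+1}=\Big(1-\frac{\eta N_k}{8\bar D_k^2}\Big)e_k+\tilde O(\eta^{1/2}).$$

The factor in parentheses lies in $[0,\,1-\eta\ell^{-C}]$. Hence $\limsup_k|e_k|=\tilde O(\eta^{-1/2})$, which proves the lemma. ∎

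*Proof of Theorem 2.* (a) By Theorem 1, every distant run satisfies (14). Lemma 6 then gives $\|z_k\|_2=\sqrt{8\Lambda/\eta}+\tilde O(1)$ for all large $k$.

By (24), the argument of $\zeta_k$ increases by $1/\bar D_k+\tilde O(\eta)$ at each step. This increment lies between $\ell^{-C}\eta^{1/2}$ and $\ell^C\eta^{1/2}$. The orbit therefore passes within angle $o(1)$ of the diagonal infinitely often. Since $\|z\|_\infty\ge\|z\|_2/\sqrt2$, with equality on the diagonal,

$$\liminf_k\|z_k\|_\infty=(2+o(1))\sqrt{\Lambda/\eta}.$$

(b) If $\liminf_k\|z_k\|_2>\delta\eta^{-1/2}$, then (14) holds with $c_\ast=\delta$. Since $\Lambda\le0$, Lemma 6 gives $\delta^2/\eta\le\tilde O(\eta^{-1/2})$. This is false for small $\eta$. ∎
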